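# Persistent eigenvalue multiplicities in bilinear matrix inequalities: The case of static output feedback

Claude

*Autonomous unpublished manuscript*

Eigenvalue methods for bilinear matrix inequalities (BMIs) are cheap when few eigenvalues coalesce at a solution. We ask whether, in static output feedback design, this number is governed by the $m\times p$ gain or by the order $n$ of the plant. The answer depends on the objective. For the non-strict inequalities of $H_\infty$ and pseudospectral synthesis and a generic plant, every feasible stabilizing design has a Lyapunov matrix giving multiplicity at most $2(mp+1)$. For minimization of the spectral abscissa with a bound on the condition number of the Lyapunov matrix, we determine exactly the largest multiplicity that persists on an open set of plants, provided $n\ge\max\{200,\,4p(mp+1)\}$. It is $(1+1/\sqrt2)\,n+O(1)$. On a nonempty open set of plants, every global solution has this multiplicity and every Lagrange multiplier has this rank.

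Keywords: Bilinear matrix inequality (BMI); Eigenvalue multiplicity; Robust spectral abscissa; Bounded real lemma; Generic rank.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ describe a linear plant, and write $A_K=A+BKC$ for the closed loop under a gain $K$ with $q=mp$ entries. Given $0<\vartheta<1$, one may look for a stabilizing gain through the BMI program

$$
\begin{array}{ll}\text{minimize}&\alpha\\ \text{subject to}&\mathcal B(\alpha,K,P):=\operatorname{diag}\big(A_K^\top P+PA_K-2\alpha P,\ \ \vartheta I-P,\ \ P-I\big)\preceq0 .\end{array}\tag{1}
$$

For fixed $K$ its value is the robust spectral abscissa of Burke, Lewis and Overton [5].

Thevenet, Noll and Apkarian [15] treat (1) and the BMI of $H_\infty$ synthesis by a common descent method. Its subproblems involve only the eigenvalues near the largest one, so that problems with tens of thousands of Lyapunov variables are within reach as long as the multiplicity stays small. Their code keeps at most 25 eigenvalues. On a plant with 60 states and two gain entries it stalls on (1), which they attribute to high multiplicity, although it succeeds in $H_\infty$ synthesis.

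This raises a structural question. A poor choice of $P$ can inflate the multiplicity in either program. But *how much multiplicity remains when $P$ is chosen as well as possible and the plant is allowed a small perturbation?* In particular, is it bounded in terms of $q$?

For $H_\infty$ and pseudospectral synthesis it is. With non-strict inequalities, a generic plant and a stabilizing gain, multiplicity at most $2(q+1)$ can be reached from any feasible point by changing $P$ alone (Theorem 3.2).

For (1) it is not. Put

$$
z=\max\Big\{j\in\mathbb N:\ \frac{j(j+1)}2\le\Big\lfloor\frac{n^2}4\Big\rfloor+q+1\Big\},\qquad M(n,q)=n+z. \tag{2}
$$

For fixed $q$ we have $M(n,q)=(1+1/\sqrt2)\,n+O(1)$. For generic plants no feasible point has multiplicity above $M(n,q)$. Our main result, Theorem 4.5, shows that for $n\ge\max\{200,4p(q+1)\}$ this value is attained, at every global solution, on a nonempty open set of plants. More than half of the $3n$ eigenvalues of $\mathcal B$ then coalesce. The proof also covers many smaller dimensions. For $n=60$ and a $1\times2$ gain, the two results give 6 and 102.

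Coalescence of eigenvalues at optimal points is a classical subject. Pataki [11] bounds the multiplicity from below at extreme solutions of convex problems. Transversality bounds it from above, as in Shapiro and Fan [14] and Alizadeh, Haeberly and Overton [1], and our upper bound for (1) is an instance of their count. When all coefficient matrices of a semidefinite program vary freely, such counts describe the ranks that occur; see Nie, Ranestad and Sturmfels [10]. A Lyapunov program has of the order of $n^2$ data instead of $n^4$, so these attainment results do not apply. Indeed, Theorem 3.2 shows that the count can overestimate the unavoidable multiplicity by a factor of order $n$. The main work below is to prove that for (1) it is exact.

The link between the bounded real inequality and points of the imaginary axis is also well known [12, 13]. It underlies the frequency-domain optimality conditions of [2], which suggest the number $2(q+1)$. Li and Zhou [9] recently used a rank reduction of the discrete-time analogue of the multipliers of (1), for the different purpose of comparing Lyapunov bounds with transient peaks. We know of no earlier determination of the persistent multiplicity of (1).

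Section 2 sets up the programs. Section 3 treats the bounded real inequality, and Section 4 treats (1). Section 5 draws the consequences for the method of [15] and evaluates the bounds in the dimensions of its benchmarks.

### Notation

$\mathbb S^n$ is the space of real symmetric matrices, with $X\bullet Y=\operatorname{Tr}(XY)$. Matrix norms are Frobenius norms, and $[X,Y]=XY-YX$. For every integer $j$ we put $t(j)=j(j+1)/2\ge0$. The matrices of rank $b$ in $\mathbb S^j$ form a manifold of dimension
$$t(j)-t(j-b)=bj-t(b-1).$$

A property is *generic* if it holds outside a semialgebraic set of positive codimension, hence on an open dense set of full measure. We use the following standard facts [6]. Semialgebraic maps do not increase dimension. The dimensions of base and fibre add when the fibre dimension is constant. A semialgebraic family of nonempty sets has a semialgebraic selection, which is $C^1$ on each member of a finite partition of the base into manifolds.

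## 2 Lyapunov programs and their multiplicities

**Definition 2.1** The *multiplicity* of a feasible point of a system of non-strict matrix inequalities is the sum of the nullities of the constraint matrices.

If some constraint is active, this is the multiplicity of the largest eigenvalue of the block diagonal constraint matrix.

### 2.1 *$H_\infty$ and pseudospectral synthesis*

For a system $\Sigma=(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ and $\gamma>0$, the non-strict bounded real inequalities are

$$
N(\gamma,\Sigma,P):=\begin{bmatrix}\mathsf A^\top P+P\mathsf A&P\mathsf B&\mathsf C^\top\\ \mathsf B^\top P&-\gamma I&\mathsf D^\top\\ \mathsf C&\mathsf D&-\gamma I\end{bmatrix}\preceq0,\qquad P\succeq0. \tag{3}
$$

In $H_\infty$ synthesis the plant has additional matrices $B_1,C_1,D_{11},D_{12},D_{21}$, and $\gamma$ is minimized subject to (3) with

$$
\Sigma=(A_K,\ B_1+BKD_{21},\ C_1+D_{12}KC,\ D_{11}+D_{12}KD_{21}). \tag{4}
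$$

To minimize the $\epsilon$-pseudospectral abscissa for a fixed $\epsilon>0$, one minimizes $\alpha$ subject to (3) with

$$
\Sigma=(A_K-\alpha I,\ \epsilon I,\ I,\ 0),\qquad\gamma=1. \tag{5}
$$

Up to a normalization and a Schur complement, these are the programs of [15, Section 2] with the strictness margins set to zero.

### 2.2 *The robust spectral abscissa*

Write

$$
\alpha_\vartheta(A)=\min_{\vartheta I\preceq P\preceq I}\ \tfrac12\lambda_{\max}\big(P^{-1/2}(A^\top P+PA)P^{-1/2}\big).
$$

This function is continuous and positively homogeneous, and (1) amounts to minimizing $\alpha_\vartheta(A_K)$.

**Definition 2.2** A *multiplier* at a feasible point $(\alpha,K,P)$ of (1) is a nonzero triple $Z,U,V\succeq0$ such that

$$
\begin{gathered}
\mathcal B(\alpha,K,P)\operatorname{diag}(Z,U,V)=0,\\
(A_K-\alpha I)Z+Z(A_K-\alpha I)^\top=U-V,\qquad B^\top PZC^\top=0 .
\end{gathered}\tag{6}
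$$

Its *rank* is $\operatorname{rank}Z+\operatorname{rank}U+\operatorname{rank}V$.

These are the F. John conditions, with weight $2P\bullet Z$ on the objective, so every local solution has a multiplier [3]. The weight is positive. Indeed, $U$ and $V$ have orthogonal ranges, so $Z=0$ would force $U=V=0$. By the first equation in (6), the rank of a multiplier is at most the multiplicity.

## 3 Bounded multiplicity for the bounded real inequality

Suppose $\mathsf A$ is Hurwitz and (3) is feasible. Then $P\succeq0$ already follows from $N\preceq0$. The feasible matrices $P$ form a convex set, on whose relative interior both $\ker N$ and $\ker P$ are smallest. Let $\nu(\gamma,\Sigma)$ be the multiplicity there.

With $E=[I\ \ 0\ \ 0]$ and $F=[\mathsf A\ \ \mathsf B\ \ 0]$, the part of $N$ that depends on $P$ is $E^\top PF+F^\top PE$.

**LEMMA 3.1** *Let $\mathsf A$ be Hurwitz and let $P$ lie in the relative interior of the solution set of (3). Then*
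$$\mathcal Z=\{Z=Z^\top:\ NZ=0,\ \ EZF^\top+FZE^\top=0\}$$
*has dimension at least $\nu(\gamma,\Sigma)/2$.*

*Proof* Let the $\mu$ columns of $X$ be a basis of $\ker N$, and consider the pencil $(F-\lambda E)X$.

1) We claim that $w^*(F-\lambda E)X=0$ with $\operatorname{Re}\lambda\ne0$ implies $w^*EX=0$. Suppose not, and put
$$H=-\operatorname{sign}(\operatorname{Re}\lambda)\operatorname{Re}(ww^*),\qquad G=E^\top HF+F^\top HE.$$
For $\xi\in\ker N$ we have $\xi^\top G\xi=-2|\operatorname{Re}\lambda|\,|w^*E\xi|^2$. This form is negative semidefinite and nonzero on $\ker N$. Its null vectors satisfy $w^*E\xi=w^*F\xi=0$, hence $G\xi=0$. For small $\tau>0$, the matrix $N+\tau G$ therefore vanishes on these null vectors and is negative definite on their orthogonal complement. Thus $P+\tau H$ is feasible with a smaller kernel, a contradiction.

2) Put the pencil in real Kronecker form [7, Chapter XII]. By 1), it consists of zero rows, right singular blocks of sizes $j\times(j+1)$, and a regular part whose eigenvalues lie in $i\mathbb R\cup\{\infty\}$. We count the elements $XYX^\top\in\mathcal Z$ for which $Y$ is block diagonal in these coordinates.

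A right singular block imposes $t(j)$ equations on $t(j+1)$ unknowns, so it contributes at least $j+1$ dimensions.

For a Jordan block of size $j$ at $0$ or $\infty$, the equation is $J_jY+YJ_j^\top=0$, with $J_j$ the upper nilpotent Jordan block. For $c=1,\dots,j$ it is solved by the matrix $Y^{(c)}$ whose $(a,b)$ entry is $(-1)^a$ if $a+b=c+1$ and zero otherwise. This matrix is symmetric for odd $c$ and skew for even $c$. We obtain $\lceil j/2\rceil$ dimensions.

A real Jordan block for $\pm i\omega$ has the form $J_j\otimes I_2+\omega I_j\otimes\Omega$, with $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. It has $2j$ columns and $j$ independent symmetric solutions, namely $Y^{(c)}\otimes I_2$ for odd $c$ and $Y^{(c)}\otimes\Omega$ for even $c$.

If the right singular blocks have $\ell$ columns in all, we conclude that $\dim\mathcal Z\ge(\mu+\ell)/2$.

3) It remains to show $\dim\ker P\le\ell$. If $Px=0$, then $\xi=(x,0,0)$ satisfies $\xi^\top N\xi=0$. Hence $N\xi=0$, and so $P\mathsf Ax=0$. A basis $X_0$ of $\ker P\times\{0\}\times\{0\}\subset\ker N$ therefore satisfies $FX_0=EX_0\Lambda$ with $\Lambda$ Hurwitz. The regular part of the pencil shares no eigenvalue with $\Lambda$, so $X_0$ has no component in that part. This gives $\dim\ker P\le \ell$. □

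The lemma lets us convert multiplicity into codimension.

**THEOREM 3.2** *Consider (3) with either (4) or (5). For a generic plant the following holds. At every feasible point with $\gamma>0$ and $\mathsf A$ Hurwitz, one can change $P$ alone to obtain a feasible point of multiplicity at most $2(q+1)$.*

*Proof* Let $\mathcal T_\nu$ be the semialgebraic set of pairs $(\gamma,\Sigma)$ with $\gamma>0$, $\mathsf A$ Hurwitz, (3) feasible and $\nu(\gamma,\Sigma)=\nu$. Partition it into manifolds on which there is a $C^1$ selection of relative interior points $P$ with $\operatorname{rank}N$ constant.

Along such a manifold, the derivative of $N$ vanishes as a quadratic form on $\ker N$. Pair this derivative with $Z\in\mathcal Z$. The term containing the derivative of $P$ drops out, so the functional $Z\bullet\partial_{(\gamma,\Sigma)}N$ annihilates the tangent space.

This functional determines $Z$. If it vanishes, then in the block notation of (3),
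$$PZ_{11}=0,\qquad PZ_{12}=0,\qquad Z_{31}=0,\qquad Z_{32}=0.$$
The second and third block rows of $NZ=0$ give $Z_{21}=0$, $Z_{22}=0$ and $Z_{33}=0$. The other equation defining $\mathcal Z$ then reads $\mathsf AZ_{11}+Z_{11}\mathsf A^\top=0$, whence $Z_{11}=0$. By Lemma 3.1, $\mathcal T_\nu$ has codimension at least $\nu/2$.

In case (4), the plant is recovered from $\Sigma$, $K$ and $(B,C,D_{12},D_{21})$. The plants for which some choice of the $q+1$ parameters $(\gamma,K)$ leads into $\mathcal T_\nu$ thus form a set of codimension at least $\nu/2-q-1$. This is positive when $\nu>2(q+1)$.

In case (5), only $\mathsf A$ varies. Feasibility gives $\mathsf A^\top P+P\mathsf A\preceq-I$, so $P\succ0$, and the vectors of $\ker N$ have the form $(x,\epsilon Px,x)$. Hence $PZ_{11}=0$ alone implies $Z=0$. The same count applies with the parameters $(\alpha,K)$. □

## 4 Maximal multiplicity for the robust spectral abscissa

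### 4.1 *The upper bound and the extremal pattern*

Throughout this section $z$ is given by (2).

**PROPOSITION 4.1** *For a generic plant, every feasible point of (1) has multiplicity at most $M(n,q)$.*

*Proof* Suppose the three blocks of $\mathcal B$ have nullities $z',u',v'$. Then $w=u'+v'\le n$, and the matrices $P$ with these nullities form a set of dimension $t(n)-t(u')-t(v')$. If $X$ denotes the first block, then
$$A=\alpha I-BKC+P^{-1}(S+X/2)$$
for a skew matrix $S$. For fixed $B,C$, such matrices $A$ form a set of dimension at most
$$1+q+t(n-1)+\big(t(n)-t(z')\big)+\big(t(n)-t(u')-t(v')\big).$$
Since $n^2=t(n)+t(n-1)$, a generic plant admits only patterns with
$$t(z')+t(u')+t(v')\le t(n)+q+1.$$

Now $t(u')+t(v')\ge t(w)-\lfloor w^2/4\rfloor$. The right side grows by $\lceil w/2\rceil\le\lceil n/2\rceil\le z+1$ when its argument passes from $w-1$ to $w$. With $j=n-w$ we obtain
$$t(z')\le\lfloor n^2/4\rfloor+q+1+j(z+1)<t(z+1+j).$$
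Hence $z'\le z+j$, that is, $z'+w\le z+n$. □

To attain the bound we use a Lyapunov matrix whose only eigenvalues are $\vartheta$ and $1$, with multiplicities $u$ and $v$ chosen as follows.

If $t(z)>\lfloor n^2/4\rfloor$, let $g\in\{0,1\}$ have the parity of $n$. Otherwise let $g$ be the largest integer of that parity with $(n^2-g^2)/4\ge t(z)-1$. Put

$$
u=\frac{n+g}2,\qquad v=\frac{n-g}2,\qquad e=\max\{1,\ t(z)-uv\},\qquad k=e-\big(t(z)-uv\big).
$$

The definitions, and the maximality of $z$ and $g$, give

$$
e\le q+1,\qquad0\le k\le g,\qquad n^2/4\le t(z)+z,\qquad g^2\le4(z+1). \tag{7}
$$

**Definition 4.1** The dimensions $(n,m,p)$ are *admissible* if

$$
u\le z\le\tfrac34n-2,\qquad z+g+k+3\le n,\qquad ep\le v,\qquad ep+m\le z,\qquad p\le n-z. \tag{8}
$$

**LEMMA 4.2** *The dimensions are admissible whenever $n\ge\max\{200,4p(q+1)\}$.*

*Proof* Since $q+1\le n/4$, we have $z^2+z\le(n^2+n)/2$, so $z\le n/\sqrt2$. From (7) and $n\ge200$ we get $z\ge n/\sqrt2-3/2\ge0.69n$ and $k\le g\le0.12n$. Thus $u\le0.56n$ and $v\ge0.44n$. Finally $ep\le n/4$ and $m\le n/4$. All of (8) follows. □

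From now on the dimensions are admissible.

### 4.2 *A commutator equation*

Let $J=\operatorname{diag}(I_u,-I_v)$. Let $\mathcal H$ be the $uv$-dimensional space of matrices $\left[\begin{smallmatrix}0&h\\h^\top&0\end{smallmatrix}\right]$ with $h\in\mathbb R^{u\times v}$, and let $\pi$ be the orthogonal projection of $\mathbb S^n$ onto $\mathcal H$.

Consider pairs $\xi=(R,S)$, where $R\in\mathbb R^{n\times z}$ has full column rank and $S\in\mathbb R^{n\times n}$ is skew. They form a manifold of dimension $d=nz+t(n-1)$. Define

$$
L_\xi:\mathbb S^z\to\mathcal H,\qquad L_\xi Y=\pi[S,RYR^\top].
$$

In Section 4.3, stationarity with respect to $P$ will become the equation $L_\xi Y=0$. We need it to have a positive definite solution, and as few solutions as the dimensions allow.

Call $X\in\mathbb S^n$ *regular* if it commutes with no nonzero $H\in\mathcal H$. Since

$$
H\bullet[S,X]=\operatorname{Tr}(S[X,H]), \tag{9}
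$$

the orthogonal complement of the range of $S\mapsto\pi[S,X]$ is $\{H\in\mathcal H:[X,H]=0\}$. So $X$ is regular exactly when this map is onto.

A matrix $X$ of rank less than $v$ is never regular. Indeed, there are nonzero vectors $(x,0)$ and $(0,y)$ in its kernel, and $h=xy^\top$ gives $XH=0$.

Divide the pairs $(\xi,Y)$ with $L_\xi Y=0$ and $Y\ne0$ into two sets, $\mathcal I_{\rm reg}$ and $\mathcal I_{\rm sing}$, according as $RYR^\top$ is regular or not. By the surjectivity just noted, $\mathcal I_{\rm reg}$ is either empty or a manifold of dimension
$$d^*=d+t(z)-uv.$$

**LEMMA 4.3** *We have $\dim\mathcal I_{\rm sing}\le d^*-2$. The part of $\mathcal I_{\rm sing}$ on which $\operatorname{rank}Y<v$ has dimension at most $d-1$.*

*Proof* 1) Put $a=n-z$. Fix $X$ of rank $\rho\ge1$, and suppose the $H\in\mathcal H$ commuting with it form a space of dimension $c\ge1$. The equation $RYR^\top=X$ requires $\operatorname{range}R\supset\operatorname{range}X$. This condition on $R$ has codimension $a\rho$, and $Y$ is then determined. The condition on $S$ has codimension $uv-c$. Hence the part of $\mathcal I_{\rm sing}$ of rank $\rho$ has dimension at most $d-uv+\dim\mathcal C_\rho-a\rho$, where
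$$\mathcal C_\rho=\{(X,H)\in\mathbb S^n\times\mathcal H:\ \operatorname{rank}X=\rho,\ H\ne0,\ [X,H]=0\}.$$
It suffices to prove $\dim\mathcal C_\rho-a\rho\le t(z)-2$ for all $\rho\geq 1$, and $\dim\mathcal C_\rho-a\rho\le uv-1$ for $1\le\rho<v$.

2) Partition $\mathcal C_\rho$ according to the multiplicities of the singular values of $h$ and the ranks of $X$ on the eigenspaces of $H$.

Let $h$ have rank $r$, and let its distinct positive singular values $\sigma_i$ have multiplicities $j_i$. By the singular value decomposition, such matrices $h$ form a set of dimension
$$r(n-r)-\sum_i\big(t(j_i)-1\big).$$
The eigenspaces of $H$ for $\sigma_i$ and $-\sigma_i$ have dimension $j_i$ each. Its kernel has dimension $s=n-2r$, with $g\le s\le n-2$. The matrix $X$ preserves all these spaces. Let its ranks on them be $b_i$, $b_i'$ and $\rho_0$, and put $w_i=b_i+b_i'$ and $\rho_1=\sum w_i$. Then $\rho=\rho_0+\rho_1$.

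The net contribution of the index $i$ to the dimension is
$$1-t(j_i)+w_ij_i-t(b_i-1)-t(b_i'-1)=1+b_ib_i'-t(j_i-w_i).$$
This is at most $w_i+w_i^2/4$, also when $w_i=0$. Let $\Delta$ be the dimension of the piece minus $a\rho$. Since $r(n-r)=(n^2-s^2)/4$, we find

$$
\Delta\le\frac{n^2-s^2}4+\rho_0s-t(\rho_0-1)-a\rho_0-\chi(\rho_1),\qquad\chi(x)=x\Big(a-1-\frac x4\Big). \tag{10}
$$

By (8) we have $a\ge n/4+2$, so $\chi\ge0$ on $[0,n]$.

3) Suppose $2\rho_0>n$, which excludes $\rho<v$. The right side of (10) increases with $s$ on $[g,n-2]$. Taking $s=n-2$ gives
$$\Delta\le n-1-2\rho_0+t(z)-t(z-\rho_0)\le t(z)-2.$$

4) Suppose $2\rho_0\le n$. Apply the inequality $\rho_0y-y^2/4\le\rho_0^2$ once with $y=s$ and once with $y=s-g\ge0$. This yields
$$\Delta\le\min\Big\{\frac{n^2}4,\ uv+g\rho_0\Big\}-\psi(\rho_0)-\chi(\rho_1),\qquad\psi(x)=x\Big(a-\frac{x+1}2\Big),$$
where $\psi\ge0$ on $[0,n/2]$.

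If $\rho_0,\rho_1\le2$, then by (8),
$$\Delta\le uv-\rho\big(a-g-\tfrac32\big)\le uv-k-1=t(z)-e-1,$$
which gives both required bounds.

Otherwise $\rho_0\ge3$ or $\rho_1\ge3$. The four numbers $\psi(3),\psi(n/2),\chi(3),\chi(n)$ are all at least $3n/4\ge z+2$. By concavity, $\Delta\le n^2/4-z-2$. By (7), this is at most $t(z)-2$ and at most $uv-1$. □

The next proposition is the central step. We show that if $\ker L_\xi$ were always too large, then $\mathcal I_{\rm sing}$ would have dimension at least $d^*-1$. The idea is related to the classical use of focal points on varieties with degenerate Gauss map [8]. An additional symmetry makes the relevant points real.

**PROPOSITION 4.4** *There exists $\xi=(R,S)$ with $R^\top R=I$ such that $\mathcal L=\ker L_\xi$ has the following properties.*

*(i) $\dim\mathcal L=e$.*

*(ii) $\mathcal L$ contains a matrix $Y_0\succ0$ with $[S,RY_0R^\top]=\operatorname{diag}(W_1,-W_2)$, where $W_1\in\mathbb S^u$ and $W_2\in\mathbb S^v$ are positive definite.*

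*(iii) Every nonzero element of $\mathcal L$ has rank at least $v$.*

*Proof* 1) We first find points of $\mathcal I_{\rm reg}$ as in (ii). The matrix $W=\operatorname{diag}(vI_u,-uI_v)$ has trace zero, and it vanishes as a quadratic form on a subspace of dimension $n-z\le v$. Its compression to the orthogonal complement has trace zero, and therefore has zero diagonal in some orthonormal basis. Complete this to an orthonormal basis of $\mathbb R^n$, and in that basis let $X=\operatorname{diag}(1,2,\dots,z,0,\dots,0)$. Then $W_{ij}=0$ whenever $X_{ii}=X_{jj}$. Setting $S_{ij}=W_{ij}/(X_{jj}-X_{ii})$ at the other positions, and $S_{ij}=0$ at these, gives a skew $S$ with $[S,X]=W$.

The set of $(R,S,Y)$ for which $Y\succ0$ and $[S,RYR^\top]$ has $u$ positive and $v$ negative eigenvalues is thus open and nonempty. Map each such point to the positive spectral subspace of the commutator. This map takes values in a Grassmannian of dimension $uv$ and is equivariant under the orthogonal group. All its fibres therefore have dimension $d+t(z)-uv=d^*$.

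The fibre over $\mathbb R^u\times\{0\}$ consists of the points as in (ii). By Lemma 4.3 it is not contained in $\mathcal I_{\rm sing}$. Hence (ii) holds on a nonempty open subset of $\mathcal I_{\rm reg}$.

2) In particular, the pairs $(R,Y)$ with $RYR^\top$ regular form a nonempty Zariski open set. Over this set, the orthogonal projector onto the kernel of $S\mapsto\pi[S,RYR^\top]$ depends rationally on $(R,Y)$. Applying it to an arbitrary skew matrix parametrizes all of $\mathcal I_{\rm reg}$ rationally. Consequently the minimum $f$ of $\dim\ker L_\xi$ over $\mathcal I_{\rm reg}$ is attained on an open dense subset $\mathcal I'$. Clearly $f\ge e$.

3) Suppose that $f>e$. Then $f\ge2$, and at points of $\mathcal I'$ the space $\mathcal H_\xi=(\operatorname{range}L_\xi)^\perp\subset\mathcal H$ has dimension
$$c=uv-t(z)+f\ge1.$$

Since $z\ge u$, the matrix $\operatorname{diag}(I_u,0)$ has the form $RYR^\top$. By density, there is a nonempty open set of points $(\xi,\bar Y)\in\mathcal I'$ at which $\bar X=R\bar YR^\top$ satisfies

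$$
\lambda_{\min}(\bar X_{11})>\lambda_{\max}(\bar X_{22}). \tag{11}
$$

On this set, the differential of the projection $(\xi,\bar Y)\mapsto\xi$ has kernel $\ker L_\xi$, and so has constant rank $d^*-f=d-c$. After shrinking the set, its image is a submanifold $\mathcal M$ of codimension $c$, along which $L_\xi$ has constant rank.

Fix $\xi\in\mathcal M$ and a corresponding $\bar Y$. For $Y\in\ker L_\xi$ and $H\in\mathcal H_\xi$, define a linear functional on variations $\dot\xi$ by
$$\omega(H,Y)(\dot\xi)=H\bullet\frac{d}{d\tau}\Big|_{\tau=0}L_{\xi+\tau\dot\xi}\,Y .$$
It vanishes on the tangent space of $\mathcal M$. To see this, extend $Y$ smoothly within the kernels along a curve in $\mathcal M$, differentiate $L_\xi Y=0$, and pair with $H$.

By (9), the restriction of $\omega(H,Y)$ to variations of $S$ determines $[X,H]$, where $X=RYR^\top$. As $\bar X$ is regular, $H\mapsto\omega(H,\bar Y)$ is injective. It therefore maps $\mathcal H_\xi$ onto the $c$-dimensional conormal space of $\mathcal M$. For each $Y\in\ker L_\xi$ we thus obtain a linear operator $T$ on $\mathcal H_\xi$ with

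$$
[X,H]=[\bar X,TH]\qquad(H\in\mathcal H_\xi). \tag{12}
$$

4) The operator $T$ has a real eigenvalue. Since $J$ anticommutes with the elements of $\mathcal H$, the bilinear form
$$\beta_X(H,H')=\operatorname{Tr}\big([X,H]H'J\big)=\operatorname{Tr}\big(X(HH'+H'H)J\big)$$
is symmetric. Moreover, by (11),
$$\beta_{\bar X}(H,H)=2\operatorname{Tr}(\bar X_{11}hh^\top)-2\operatorname{Tr}(\bar X_{22}h^\top h)>0\qquad(H\neq0).$$
Equation (12) gives $\beta_{\bar X}(TH,H')=\beta_X(H,H')$. So $T$ is self-adjoint for the scalar product $\beta_{\bar X}$.

If $TH=\lambda H$ with $H\neq0$, then $[X-\lambda\bar X,H]=0$, and $X-\lambda\bar X$ is not regular. Hence the fibre of $\mathcal I_{\rm sing}$ over $\xi$ projects onto all nonzero elements of $\ker L_\xi/\mathbb R\bar Y$, and has dimension at least $f-1$. This holds for every $\xi\in\mathcal M$, so
$$\dim\mathcal I_{\rm sing}\ge d-c+f-1=d^*-1,$$
contrary to Lemma 4.3. Therefore $f=e$, and (i) and (ii) hold together on a nonempty open subset of $\mathcal I'$.

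5) If $e=1$, then (iii) follows from (ii). If $e\ge2$, then $d^*=d+e$. By Lemma 4.3, the $\xi$ violating (iii) form a set of dimension at most $d-1$. The points of $\mathcal I'$ above them form a set of dimension at most $d^*-1$, which can be avoided. Finally, a change of basis in $\mathbb R^z$ makes $R^\top R=I$ and preserves (i)–(iii). □

### 4.3 *An open set of extremal plants*

We can now prove the main result.

**THEOREM 4.5** *Let $0<\vartheta<1$ and let $(n,m,p)$ be admissible, for instance $n\ge\max\{200,4p(q+1)\}$. There is a nonempty open set of plants $(A,B,C)$ for which (1) has a global solution, and for which at every global solution:*

*(i) the three blocks of $\mathcal B$ have nullities $z,u,v$, so that the multiplicity is $M(n,q)$;*

*(ii) every multiplier has rank $M(n,q)$.*

*No larger multiplicity occurs on a nonempty open set of plants, even at feasible points.*

*Proof* The last assertion is Proposition 4.1. For the others, take $R,S,\mathcal L,Y_0$ from Proposition 4.4.

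1) *Input and output directions.* We construct $\Phi\in\mathbb R^{z\times m}$ of full column rank and $\Psi\in\mathbb R^{z\times p}$ such that

$$
\{Y\in\mathcal L:\ \Phi^\top Y\Psi=0\}=\mathbb RY_0. \tag{13}
$$

First choose the columns $c_1,\dots,c_p$ of $\Psi$ so that $\mathcal Lc_1+\dots+\mathcal Lc_p$ has dimension $ep$. This uses a standard argument on locally linearly dependent operators, cf. [4]. Suppose $\mathcal W=\sum_{i\le j}\mathcal Lc_i$ has dimension $ej$ with $j<p$, and let $c$ maximize $\dim(\mathcal W+\mathcal Lc)$. If this maximum is below $e(j+1)$, some nonzero $Y\in\mathcal L$ has $Yc\in\mathcal W$. Then $Yx\in\mathcal W+\mathcal Lc$ for every $x$, since otherwise $c+\tau x$ would give a larger dimension for small $\tau\ne0$. So $\operatorname{rank}Y<ep\le v$, contradicting Proposition 4.4(iii).

Extend $Y_0$ to a basis $Y_0,\dots,Y_{e-1}$ of $\mathcal L$. The vectors $Y_lc_j$ are independent, so the matrices $\Phi^\top Y_l\Psi$ can be prescribed freely. Since $e-1\le q$, we can make the first zero and the others independent. Since $z-ep\ge m$, we can give $\Phi$ full column rank by adding to its columns vectors orthogonal to all $Y_lc_j$. This proves (13).

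2) *The plant.* Let $\Pi=I-RR^\top$. Since $p\le n-z$, there is $R_\perp\in\mathbb R^{n\times p}$ of full column rank with $R^\top R_\perp=0$. Put $P_0=\operatorname{diag}(\vartheta I_u,I_v)$ and, for $\eta\ge0$,

$$
A_0=P_0^{-1/2}(S-\Pi)P_0^{1/2},\qquad B_0=P_0^{-1/2}R\Phi,\qquad C_\eta=(R_\perp+\eta R\Psi)^\top P_0^{1/2}.
$$

With $Z(Y)=P_0^{-1/2}RYR^\top P_0^{-1/2}$, direct computation gives

$$
\begin{aligned}
A_0^\top P_0+P_0A_0&=-2P_0^{1/2}\Pi P_0^{1/2},\\
A_0Z(Y)+Z(Y)A_0^\top&=P_0^{-1/2}[S,RYR^\top]P_0^{-1/2},\\
B_0^\top P_0Z(Y)C_\eta^\top&=\eta\,\Phi^\top Y\Psi .
\end{aligned}\tag{14}
$$

Thus $x_0=(0,0,P_0)$ is feasible for the plant $(A_0,B_0,C_\eta)$, with nullities $z,u,v$. It has the multiplier
$$Z_0=Z(Y_0),\qquad U_0=\operatorname{diag}(W_1/\vartheta,0),\qquad V_0=\operatorname{diag}(0,W_2),$$
whose ranks are $z,u,v$.

For $\eta>0$ this multiplier is unique up to scale. Indeed, the first equation in (6) forces $Z=Z(Y)$ for some $Y$, and confines $U$ and $V$ to the two diagonal blocks. By (14), the second equation gives $Y\in\mathcal L$ and determines $U,V$ from $Y$. The third gives $Y\in\mathbb RY_0$, by (13).

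3) *Optimal gains are bounded.* We have $C_0B_0=0$, and $B_0$ and $C_0^\top$ have full column rank. For $K\ne0$, the matrix $G=B_0KC_0$ is therefore nonzero with $G^2=0$. Then $\exp(\tau G)=I+\tau G$ is unbounded for $\tau\ge0$, so $\alpha_\vartheta(G)>0$.

By continuity and homogeneity, there are $\kappa,\varrho>0$ and a bounded open neighbourhood $\mathcal O$ of $(A_0,B_0,C_0)$ on which
$$\alpha_\vartheta(A+BKC)\ge\kappa\|K\|>\alpha_\vartheta(A)\qquad\text{whenever }\|K\|>\varrho.$$
For plants in $\mathcal O$, global solutions therefore exist and satisfy $\|K\|\le\varrho$.

4) *For small $\eta>0$, the only global solution for $(A_0,B_0,C_\eta)$ is $x_0$.* Let $(\alpha,K,P)$ be a global solution, so that $\alpha\le0$ and $\|K\|\le\varrho$. Put
$$G=B_0KC_\eta,\qquad H=P-P_0,\qquad X=-(A_0+G)^\top P-P(A_0+G)\succeq0.$$
A commutator has trace zero, so $\vartheta\operatorname{Tr}U_0=\operatorname{Tr}V_0$. Also $\operatorname{Tr}(P_0GZ_0)=0$, by (13) and (14). Together with $A_0Z_0+Z_0A_0^\top=U_0-V_0$, these identities give

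$$
X\bullet Z_0+(P-\vartheta I)\bullet U_0+(I-P)\bullet V_0=-2\operatorname{Tr}(HGZ_0). \tag{15}
$$

For positive semidefinite matrices, $\|X_1X_2\|^2\le\|X_1\|\,\|X_2\|\,(X_1\bullet X_2)$. We apply this to the three terms on the left, noting that
$$(P-\vartheta I)U_0=HU_0,\qquad(I-P)V_0=-HV_0,\qquad U_0+V_0\succ0.$$
On the right, $C_0Z_0=0$ gives $\|GZ_0\|=O(\eta\|K\|)$. So $\delta=\|H\|+\|XZ_0\|$ satisfies

$$
\delta^2\le\kappa_1\eta\,\delta\,\|K\|, \tag{16}
$$

with $\kappa_1$ independent of the solution and of small $\eta$.

On the other hand, the first line of (14) gives
$$XZ_0=-C_0^\top K^\top B_0^\top P_0Z_0+O(\|H\|+\eta\|K\|).$$
The first term is an injective linear function of $K$, because $C_0^\top$ has full column rank and $B_0^\top P_0Z_0=\Phi^\top Y_0R^\top P_0^{-1/2}$ has full row rank. Hence $\|K\|\le\kappa_2\delta$ for small $\eta$, again with a uniform constant.

If also $\eta\kappa_1\kappa_2<1$, then (16) forces $\delta=0$. So $P=P_0$ and $K=0$. Since $X\succeq-2\alpha P$ and $X$ is singular, $\alpha=0$. Fix such an $\eta>0$.

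5) *Persistence.* Take any sequence of plants tending to $(A_0,B_0,C_\eta)$, with global solutions $x_j$ and multipliers $(Z_j,U_j,V_j)$ of unit norm. By 3) the $x_j$ are bounded. By continuity of $\alpha_\vartheta$, their accumulation points are global solutions for the limit plant, so $x_j\to x_0$ by 4). The conditions (6) are closed, so by 2) the multipliers converge to a positive multiple of $(Z_0,U_0,V_0)$. Their ranks are therefore eventually at least $z,u,v$.

It follows that these lower bounds hold for all global solutions and all multipliers, throughout a neighbourhood of $(A_0,B_0,C_\eta)$. Intersect this neighbourhood with the open dense set of Proposition 4.1. There the multiplicity is at most $z+u+v$, so all the ranks and nullities are exactly $z,u,v$. □

Replacing $A$ by $A-I$ lowers the optimal value by one and changes nothing else. The open set may therefore be chosen so that the optimal gains are stabilizing.

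## 5 Consequences and examples

### 5.1 *The size of the tangent programs*

At an iterate $x$, the method of [15, Section 4] uses the progress function
$$x'\mapsto\lambda_{\max}\big(\operatorname{diag}(\alpha'-\alpha,\ \mathcal B(x'))\big).$$
It selects the $r$ largest eigenvalues at $x'=x$, cutting at a gap of the spectrum. The enlarged subdifferential, which we denote by $\delta_r(x)$, is the image under the adjoint derivative of the matrices $G\succeq0$ of trace one supported on the selected eigenvectors.

The derivative, compressed to these eigenvectors, defines a tangent program of order $r$. In [15, Section 3.3] the number of variables of that program is reduced from $n_V=t(n)+q+1$ to the rank of the compressed derivative.

**COROLLARY 5.1** *Let $x^*$ be a global solution for a plant in the open set of Theorem 4.5, and write $M=M(n,q)$.*

*(i) There is $\sigma>0$ such that $\operatorname{dist}(0,\delta_r(x))\ge\sigma$ for all $x$ near $x^*$ and all cuts $r\le M$.*

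*(ii) At $x^*$ the first cut is $r=M+1$. For this cut, the reduction removes exactly $q+1-e+k$ of the $n_V$ variables, and this number is at most $q+2\sqrt n$.*

*Proof* (i) Otherwise there are $x_j\to x^*$ and matrices $G_j$, belonging to cuts $r_j\le M$, whose subgradients tend to zero. A spectral subspace of a block diagonal matrix is a direct sum of subspaces of the blocks. So the ranks of the four diagonal blocks of $G_j$ add up to at most $M$, and the same holds for the diagonal blocks $(\tau,Z,U,V)$ of a limit point.

The selected eigenvalues tend to zero, so these blocks satisfy (6) and $\tau=2P\bullet Z$. Their traces add up to one. Hence $(Z,U,V)$ is a multiplier and $\tau>0$. By Theorem 4.5 the ranks add up to $M+1$, a contradiction.

(ii) The compressed derivative takes values in a space of block diagonal matrices of dimension $1+t(z)+t(u)+t(v)$. The orthogonal complement of its range consists of the symmetric solutions of (6) and $\tau=2P\bullet Z$, without sign conditions. This complement contains a positive definite element. If its dimension exceeded one, it would also contain a nonzero singular positive semidefinite element, which Theorem 4.5(ii) excludes.

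The rank is therefore $t(z)+t(u)+t(v)=t(n)+e-k$. The final estimate follows from (7). □

Near such a solution, then, a tangent program of order at most $M$ cannot certify approximate stationarity to a tolerance below $\sigma$. At the solution itself, the smallest tangent program retains almost all the original variables.

### 5.2 *Numerical values*

Table 1 evaluates our formulas for five of the plant dimensions used in [15, Section 5]. Substitution in (8) shows that all five are admissible. The entries refer to the plants of Theorem 4.5 in these dimensions, and make no assertion about the benchmark plants themselves.

| $n$ | $m\times p$ | $2(q+1)$ | $(z,u,v)$ | $M(n,q)$ | $n_V$ | Variables after reduction |
|---|---|---|---|---|---|---|
| 55 | $2\times2$ | 10 | (38, 31, 24) | 93 | 1545 | 1537 |
| 60 | $1\times2$ | 6 | (42, 30, 30) | 102 | 1833 | 1833 |
| 120 | $1\times2$ | 6 | (84, 65, 55) | 204 | 7263 | 7255 |
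| 256 | $2\times2$ | 10 | (180, 137, 119) | 436 | 32901 | 32883 |
| 324 | $2\times2$ | 10 | (228, 173, 151) | 552 | 52655 | 52633 |

Table 1: The generic bound $2(q+1)$ for $H_\infty$ and pseudospectral synthesis, and the largest persistent multiplicity $M(n,q)$ for program (1).

## 6 Conclusion

Lyapunov BMIs of similar form and size can impose very different multiplicities. In non-strict $H_\infty$ and pseudospectral synthesis for a generic plant, any multiplicity beyond $2(q+1)$ at a stabilizing gain can be removed by changing the Lyapunov matrix. A bound on the condition number of that matrix destroys this freedom. In admissible dimensions, the largest multiplicity that transversality allows, $M(n,q)\approx1.707\,n$, is then forced on an open set of plants, even with a scalar gain.

We have not determined the maximum in the dimensions excluded by (8). Our construction also gives no estimate of the size of the extremal open set, and the typical multiplicity for a random plant remains open.
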